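\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hp}{\widehat{p}}

\title{Bounding Influence Without Correlation Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why does message passing never underestimate the spread of a cascade? Lokhov and Saad proved that, in the \emph{independent cascade} model, \emph{dynamic message passing} bounds the expected number of active nodes from above, for every graph, time horizon and choice of independent seeding probabilities. Their proof, like related ones, applies a correlation inequality to a live-edge graph with cavities. We give a proof that uses none of these tools. For a fixed seed set, the cascade and the algorithm take the same first step: they delete the seeds and restart from independent random seeds. Only the average over the seed set separates them, and it does so through the inequality $x\ge x^k$ on $[0,1]$. The same argument determines when message passing is exact.
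\end{abstract}

\section{Introduction}

Forecasting an epidemic, a cascading failure or an advertising campaign calls for the expected number of nodes that a spreading process reaches by a given time. This is the \emph{influence estimation} problem. In the Independent Cascade (IC) model \cite{KKT} its exact solution is \#P-hard \cite{CWW}, which makes fast estimates with a one-sided guarantee valuable. Lokhov and Saad \cite{LS} obtained such an estimate from \emph{dynamic message passing} (DMP). Their main theorem \cite[Theorem~2]{LS} states that it is an upper bound on the true influence on every graph.

In this paper, we prove that theorem, node by node and in full generality, from two facts. First, the DMP estimate of the probability that a node stays \emph{inactive} is a polynomial with nonnegative coefficients in the initial probabilities of being inactive. Drawing the seeds before running DMP can therefore only increase this estimate on average. Second, once the seeds are drawn, one step of either the cascade or DMP produces the same new instance, with the horizon reduced by one. Induction on the horizon finishes the proof. No outside result is used, not even the exactness of DMP on trees, which comes out as a case of equality.

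\section{Related work}

\subsection{Proofs by correlation inequalities}

The message-passing bound goes back to Karrer and Newman \cite{KN}, who proved it for susceptible-infected-recovered epidemics. Wilkinson and Sharkey \cite{WS} allowed more general initial conditions, and \cite{LS} adapted the method to the IC model. Abbe, Kulkarni and Lee \cite{AKL} gave a compact version of the argument for a related recursion. Recently, Po\v{z}ar and Kr\'esz \cite{PK} used it for higher-order cavity recursions.

The shortest form of this argument that we know has four steps. (i)~The dynamics is replaced by reachability in a random live-edge graph. (ii)~Activation of a node is expressed through events in a cavity graph, where that node cannot transmit. (iii)~These events are decoupled by the Harris inequality \cite{Harris}, also invoked as the FKG or Chebyshev inequality, whose proof needs its own induction over the random variables. (iv)~Cavities of two nodes are compared with cavities of one node, which closes the recursion. An induction on time, using the monotonicity of the update, then gives the bound. Our proof keeps an induction on time, but replaces (i)--(iv) by an identity read off from the definitions and an inequality for a single monomial. It never has to give the messages a probabilistic meaning.

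\subsection{Additional related work}

Percolation on a graph can also be compared with percolation on a covering graph by lifting an exploration of the cluster, as in Benjamini and Schramm \cite{BS}. To reach the DMP bound by that route one needs the live-edge graph, the covering tree, a coupling, and the exactness of DMP on trees.

The ingredients of our proof have precedents. Deleting active nodes and inducting on the number of remaining steps is how Sadeh, Cohen and Kaplan \cite{SCK} bound the variance of the spread. Karrer and Newman \cite{KN} read messages as generating functions, and both \cite{KN} and \cite{LS} use $x\ge x^k$ for nodes that are counted repeatedly, before applying the correlation inequality. Po\v{z}ar \cite{Pozar} notes, in a study of gradients, that the true influence is multilinear in the seeding probabilities while its approximations need not be. What we have not found in earlier work is the observation that DMP obeys the same deletion identity as the cascade, and that this makes $x\ge x^k$ sufficient by itself.

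\section{Model and Problem Definition}

\subsection{Model}

Let $G=(V,E)$ be a finite simple graph, and let $\partial j$ be the set of neighbors of $j$. Each edge $\{i,j\}$ carries two transmission probabilities $b_{ij},b_{ji}\in[0,1]$. They may differ or vanish, so directed networks are included. At time $0$, each node $i$ is active independently with probability $p_i(0)\in[0,1]$. The initially active nodes are the \emph{seeds}. A node $i$ that becomes active at time $t$ makes one attempt on each inactive neighbor $j$. The attempt succeeds with probability $b_{ij}$, independently of everything else, and in that case $j$ is active from time $t+1$. Active nodes stay active.

For $W\subseteq V$, we write $G[W]$ for the induced subgraph with the same transmission probabilities, and $\one_W\in\{0,1\}^V$ for the indicator vector of $W$.

\subsection{Influence function and marginal probabilities}

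Let $p_i(t)$ be the probability that $i$ is active at time $t$. The \emph{influence} of the initial condition $\mathbf{p}_0=(p_i(0))_{i\in V}$ at horizon $T$ is
\[
\sigma_T(\mathbf{p}_0)=\sum_{i\in V}p_i(T).
\]
We work with the complementary probabilities, and display their dependence on the graph and the initial condition:
\[
x_i=1-p_i(0),\qquad u_i^G(t;\x)=1-p_i(t).
\]
In particular, $\x=\one_W$ means that the seed set is $V\setminus W$.

\section{Dynamic Message-Passing Method}

\subsection{DMP equations on arbitrary graphs}

The algorithm \textsc{DMPest} of \cite{LS} starts from $\hp_{j\to i}(0)=\hp_j(0)=p_j(0)$ and iterates
\begin{align}
\hp_{j\to i}(t+1)&=1-[1-p_j(0)]\prod_{l\in\partial j\setminus i}\bigl[1-b_{lj}\,\hp_{l\to j}(t)\bigr],\label{eq:message}\\
\hp_{j}(t+1)&=1-[1-p_j(0)]\prod_{l\in\partial j}\bigl[1-b_{lj}\,\hp_{l\to j}(t)\bigr].\label{eq:marginal}
\end{align}
Its output is $\widehat{\sigma}_T(\mathbf{p}_0)=\sum_{i\in V}\hp_i(T)$.

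\subsection{DMP equations in polynomial form}

Equation \eqref{eq:marginal} is \eqref{eq:message} with a dummy recipient $*\notin V$. Putting $\hu=1-\hp$, we can write both at once: for $j\in V$ and $i\in\partial j\cup\{*\}$,
\begin{equation}
\hu^G_{j\to i}(0;\x)=x_j,\qquad
\hu^G_{j\to i}(t+1;\x)=x_j\prod_{l\in\partial j\setminus i}\bigl[1-b_{lj}+b_{lj}\,\hu^G_{l\to j}(t;\x)\bigr].
\label{eq:dmp}
\end{equation}
The estimate of $u_j^G$ is $\hu_j^G=\hu^G_{j\to *}$. Since $b_{lj}\ge0$ and $1-b_{lj}\ge0$, every $\hu_j^G(t;\x)$ is a \emph{polynomial in $\x$ with nonnegative coefficients}.

\section{Influence Estimation with DMP}

\subsection{Influence estimation at finite time}

The following is the main theorem of \cite{LS}.

\begin{theorem}[Upper bound on general graphs]\label{th:bound}
For every graph $G$, all transmission probabilities, every $\mathbf{p}_0\in[0,1]^V$ and every integer $T\ge0$, we have $p_i(T)\le\hp_i(T)$ for all $i\in V$. Consequently, $\sigma_T(\mathbf{p}_0)\le\widehat{\sigma}_T(\mathbf{p}_0)$.
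\end{theorem}

The proof is in Appendix~\ref{app:bound}, and a small example shows how it works. On a triangle with all transmission probabilities equal to one,
\[
u_1(2;\x)=x_1x_2x_3,\qquad \hu_1(2;\x)=x_1x_2^2x_3^2 .
\]
The two agree for every fixed seed set, and differ only because of the squares. Now attach a fourth node to node $2$ with transmission probability $\beta$, and make it the only seed. After one step, both the cascade and DMP face the triangle with $\x=(1,1-\beta,1)$. At $T=3$, node $1$ is thus inactive with probability $1-\beta$, while DMP gives $(1-\beta)^2$. The randomness of an edge has become randomness of an initial condition, where it is easy to handle.

The proof also identifies the cases of equality. Call a walk $v_0,\dots,v_k$ of length $k\ge0$ \emph{admissible} if $b_{v_{r-1}v_r}>0$ for $1\le r\le k$ and it never backtracks, that is, $v_{r-1}\ne v_{r+1}$ for $1\le r<k$.

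\begin{theorem}[Exact estimation]\label{th:exact}
Fix $i\in V$ and $T\ge0$. If from each node there is at most one admissible walk to $i$ of length at most $T$, then $p_i(T)=\hp_i(T)$ for all $\mathbf{p}_0\in[0,1]^V$. Otherwise, $p_i(T)<\hp_i(T)$ for all $\mathbf{p}_0\in(0,1)^V$.
\end{theorem}

This is proved in Appendix~\ref{app:exact}. It recovers the exactness results of \cite{LS} for trees and for graphs without short loops, and adds a converse.

\begin{corollary}\label{cor:girth}
Let $L$ be the girth of $G$, with $L=\infty$ for a forest. If $L\ge2T+1$, then $\sigma_T(\mathbf{p}_0)=\widehat{\sigma}_T(\mathbf{p}_0)$. If $L\le 2T$, all transmission probabilities are positive and $\mathbf{p}_0\in(0,1)^V$, then $\sigma_T(\mathbf{p}_0)<\widehat{\sigma}_T(\mathbf{p}_0)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:girth}]
In a forest, a walk that never backtracks is determined by its start and its end. So the union of two distinct admissible walks from $v$ to $i$, each of length at most $T$, contains a cycle, and this cycle has at most $2T$ edges. Conversely, a cycle of length at most $2T$ splits into two paths of length at most $T$ with common endpoints. Apply Theorem~\ref{th:exact}, together with Theorem~\ref{th:bound} for the remaining nodes in the second case.
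\end{proof}

\subsection{Influence estimation at infinite time}

The algorithm \textsc{DMPinf} of \cite{LS} approximates the limit of the same iteration. The bound carries over to this limit.

\begin{observation}[Upper bound at infinite time]
As $t\to\infty$, the messages converge to a fixed point of \eqref{eq:message}, and the limiting marginals satisfy $p_i(\infty)\le\hp_i(\infty)$ for all $i\in V$.
\end{observation}

Indeed, the update \eqref{eq:message} is continuous, preserves $[0,1]$ and is nondecreasing in each message, and $\hp_{j\to i}(1)\ge\hp_{j\to i}(0)$. The messages therefore increase to a fixed point, and we may let $T\to\infty$ in Theorem~\ref{th:bound}.

\section{Conclusions}

An independent cascade is a sequence of independent seedings of shrinking graphs. DMP follows this sequence, except that it evaluates a polynomial at the mean of each seeding instead of averaging the polynomial. Nonnegative coefficients fix the sign of the resulting error, and the degrees decide whether there is an error at all.

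The restart relies on each node making all its attempts independently and in a single step. It covers the whole of the theorem of \cite{LS}, but we make no claim about the more general epidemics of \cite{KN,WS}, where infectious periods are random.

\appendix

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}

Let $\langle\cdot\rangle$ denote the average over the set $W$ of initially inactive nodes, which contains each node $j$ independently with probability $x_j$. We adopt the convention that $u_i^{G[W]}=\hu_i^{G[W]}=0$ when $i\notin W$. We use two lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Averaging]\label{lem:average}
If $f$ is a polynomial with nonnegative coefficients and $\x\in[0,1]^V$, then $\langle f(\one_W)\rangle\ge f(\x)$.
\end{lemma}

\begin{lemma}[Restart]\label{lem:restart}
For $W\subseteq V$, define $\y^W\in[0,1]^W$ by $y^W_j=\prod_{l\in\partial j\setminus W}(1-b_{lj})$. Then, for all $j\in V$ and $t\ge0$,
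\[
u_j^G(t+1;\one_W)=u_j^{G[W]}(t;\y^W),\qquad
\hu_j^G(t+1;\one_W)=\hu_j^{G[W]}(t;\y^W).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
We show that $u_i^G(T;\x)\ge\hu_i^G(T;\x)$ by induction on $T$, for all graphs and all initial conditions at once. At $T=0$ both sides equal $x_i$. For $T\ge1$,
\begin{equation}
\begin{aligned}
u_i^G(T;\x)
&\stackrel{(a)}{=}\bigl\langle u_i^G(T;\one_W)\bigr\rangle
\stackrel{(b)}{=}\bigl\langle u_i^{G[W]}(T-1;\y^W)\bigr\rangle\\
&\stackrel{(c)}{\ge}\bigl\langle \hu_i^{G[W]}(T-1;\y^W)\bigr\rangle
\stackrel{(d)}{=}\bigl\langle \hu_i^G(T;\one_W)\bigr\rangle
\stackrel{(e)}{\ge}\hu_i^G(T;\x).
\end{aligned}
\label{eq:chain}
\end{equation}
Here $(a)$ conditions on the seed set, $(b)$ and $(d)$ are Lemma~\ref{lem:restart}, $(c)$ is the induction hypothesis, and $(e)$ is Lemma~\ref{lem:average}. Hence $p_i(T)\le\hp_i(T)$, and summing over $i$ bounds the influence.
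\end{proof}

\section{Proofs of technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
By linearity it suffices to treat a monomial $f(\x)=\prod_{j\in A}x_j^{k_j}$ with all $k_j\ge1$. For such a monomial,
\begin{equation}
\langle f(\one_W)\rangle=\mathbb{P}(A\subseteq W)=\prod_{j\in A}x_j\ \ge\ \prod_{j\in A}x_j^{k_j},
\label{eq:monomial}
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
If $j\notin W$, all four quantities vanish. It remains to treat the nodes of $W$.

\emph{The cascade.} The seeds $V\setminus W$ make all their attempts in the first step and play no further role. A node $j\in W$ resists these attempts with probability $y_j^W$, independently of the other nodes, because different nodes face different attempts. The nodes activated in this step have yet to make their own attempts. From time $1$ on, the process on $W$ is therefore an independent cascade on $G[W]$ with initial condition $\y^W$.

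\emph{The messages.} Write $m_{j\to i}(t)=\hu^G_{j\to i}(t;\one_W)$. A seed $l$ has $x_l=0$, so all its messages vanish and its factor in \eqref{eq:dmp} is $1-b_{lj}$. Collecting these factors gives, for $j\in W$ and $i\in(\partial j\cap W)\cup\{*\}$,
\[
m_{j\to i}(t+1)=y_j^W\prod_{l\in(\partial j\cap W)\setminus i}\bigl[1-b_{lj}+b_{lj}\,m_{l\to j}(t)\bigr].
\]
At $t=0$ every bracket equals $1$, so $m_{j\to i}(1)=y_j^W$. Thus the shifted messages $m_{j\to i}(t+1)$ have the initial values and the recursion that define $\hu^{G[W]}_{j\to i}(t;\y^W)$, and the two coincide. Take $i=*$.
\end{proof}

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Fix $v\in V$, and let $D_{j\to k}(t)$ be the degree of $\hu^G_{j\to k}(t;\x)$ in the variable $x_v$. Every factor in \eqref{eq:dmp} equals $1$ at $\x=\one_V$, so none is the zero polynomial, and degrees add:
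\[
D_{j\to k}(0)=\delta_{jv},\qquad
D_{j\to k}(t+1)=\delta_{jv}+\sum_{l\in\partial j\setminus k:\ b_{lj}>0}D_{l\to j}(t).
\]
The number of admissible walks from $v$ to $j$ of length at most $t$ whose last step, if any, does not come from $k$ obeys the same recursion, as one sees by removing the last step. Hence the degree of $\hu_i^G(T;\x)$ in $x_v$ is the number of admissible walks from $v$ to $i$ of length at most $T$.

Suppose that this number is at most one for every $v$. Then all exponents in \eqref{eq:monomial} equal one, so step $(e)$ of \eqref{eq:chain} is an equality. The hypothesis on walks is inherited, at horizon $T-1$, by every $G[W]$ with $i\in W$. By induction on $T$, starting from the equality at $T=0$, step $(c)$ is an equality as well. So $p_i(T)=\hp_i(T)$.

Otherwise $T\ge1$, and some monomial of $\hu_i^G(T;\x)$ with a positive coefficient has an exponent of at least two. For $\x\in(0,1)^V$, inequality \eqref{eq:monomial} is strict for that monomial. Step $(e)$ is then strict, and $p_i(T)<\hp_i(T)$.
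\end{proof}

\end{document}
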